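# Agnostic Tomography from Random Stabilizer Product Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Grewal, Iyer, Kretschmer, and Liang for agnostic tomography of stabilizer product states searches for a good basis and then measures in it. We show that it suffices to measure in *uniformly random* stabilizer product bases. About $\log n/\varepsilon^4$ copies are enough, and the exponent $4$ is optimal among all non-adaptive single-qubit measurements.

The same data also handle entangled states. For every fixed $k$, we agnostically learn the stabilizer states generated by Pauli operators of weight at most $k$ from $\mathrm{poly}(1/\varepsilon)\log n$ copies. The key step estimates the fidelity of an arbitrary state with such a state, or with any LDPC stabilizer code, from a number of random Pauli measurements independent of $n$. When the best fidelity is at least $\tau$, the learner runs in time $n^{O(\log(2/\tau))}\mathrm{poly}(1/\varepsilon)$. For $k\ge3$, this exponent is optimal for proper learners under the quantum exponential time hypothesis.

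## 1 Introduction

A quantum measurement is a *commitment*: a copy measured in one basis cannot be measured again in another. An experimenter who has a target state in mind can choose measurements to suit it. One who is still looking for a model of her system must either revise her measurements as she learns, or collect generic data and hope that they suffice.

Agnostic tomography, introduced by Grewal, Iyer, Kretschmer, and Liang [1], formalizes the search for such a model. They observe that the task is easy when the candidate states form an orthonormal basis, since one can measure in that basis and report the most frequent outcome. The stabilizer product states form $3^n$ bases. Their algorithm narrows these down by Bell difference sampling, and then measures fresh copies in each surviving basis.

We ask what happens if the search is skipped. *Can the best stabilizer product state be found by measuring in stabilizer product bases chosen at random? If so, which other states can be found from the same data?*

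### 1.1 Non-Adaptive Agnostic Tomography

Let $\Sigma=\{|0\rangle,|1\rangle,|+\rangle,|-\rangle,|i\rangle,|{-i}\rangle\}$. A *snapshot* of an $n$-qubit state $\rho$ is obtained by drawing $B\in\{X,Y,Z\}^n$ uniformly and measuring $B_i$ on qubit $i$. Snapshots are the raw data of local classical shadows [6].

**Definition 1.1.** An *agnostic learner* for a class $\mathcal C$ of pure states takes copies of an arbitrary mixed state $\rho$ and, with probability at least $2/3$, describes a state $|\phi\rangle$ with
$$\langle\phi|\rho|\phi\rangle\ge\max_{|\varphi\rangle\in\mathcal C}\langle\varphi|\rho|\varphi\rangle-\varepsilon .$$
It is *proper* if $|\phi\rangle\in\mathcal C$. It makes *non-adaptive single-qubit measurements* if each qubit of each copy is measured by its own POVM, and all POVMs are chosen in advance, possibly at random.

**Definition 1.2.** $\mathcal S_k$ is the class of $n$-qubit stabilizer states whose stabilizer group is generated by Pauli operators of weight at most $k$.

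Thus $\mathcal S_1=\Sigma^{\otimes n}$ is the class of stabilizer product states, and $\mathcal S_n$ contains all stabilizer states. For constant $k$, the class includes bounded-degree graph states and outputs of constant-depth Clifford circuits. No geometry is assumed.

There are good reasons to doubt that snapshots suffice, even for $k=1$. A random basis is wrong on about two thirds of the qubits. The usual shadow estimator of $\langle0^n|\rho|0^n\rangle$ has variance $(3/2)^n-1$ on $\rho=|0^n\rangle\langle0^n|$. Marginals do not determine this fidelity either: by the approximate degree of OR [7], two states can agree on every set of $c\sqrt n$ qubits while their fidelities with $|0^n\rangle$ differ by $2/3$.

### 1.2 Our Results

Throughout, $\tau\ge\varepsilon$ is a promised lower bound on the best fidelity. Without a promise, one takes $\tau=\varepsilon$.

**Theorem 1.3.** *For every fixed $k$, there is a proper agnostic learner for $\mathcal S_k$ that uses $O(\varepsilon^{-c_k}\log n)$ snapshots, where $c_k=(2k)^{O(k)}$, and runs in time $n^{O(\log(2/\tau))}\,\mathrm{poly}(1/\varepsilon)$.*

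*For $k=1$, there is one that uses $O\big((\log n+\log^2(2/\tau))/\varepsilon^4\big)$ snapshots and runs in time $n\log n\cdot(2/\tau)^{O(\log(2/\tau))}/\varepsilon^4$.*

The main ingredient is a new way of processing snapshots.

**Theorem 1.4.** *Let $g_1,\dots,g_m$ be commuting Pauli operators of weight at most $k$, each sharing qubits with at most $D\ge1$ others. Let $\Pi$ project onto their common $+1$ eigenspace. For every $\rho$, one can estimate $\mathrm{tr}(\rho\Pi)$ to within $\varepsilon$, with probability $1-\delta$, from*
$$(2/\varepsilon)^{O(9^kD^2)}\log(2/\delta)$$
*snapshots, in expected time $\mathrm{poly}(n,m)$ per snapshot.*

For example, the fidelity with a cluster state, or the weight on the toric code space, can be read from a number of snapshots that does not grow with the system. The target may be chosen after the experiment, and nothing is assumed about the noise.

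We then show that neither the exponent $4$ nor the quasipolynomial runtime can be improved in general.

**Theorem 1.5.** *Fix $k$ and let $\gamma=4(3/2)^k-2$. For small $\varepsilon$ and $\lfloor n/k\rfloor\ge\varepsilon^{-2\gamma}$, every agnostic learner for $\mathcal S_k$ that uses only snapshots needs $\Omega\big((\varepsilon\log(1/\varepsilon))^{-\gamma}\big)$ copies. For $k=1$, where $\gamma=4$, this holds for all non-adaptive single-qubit measurements.*

**Theorem 1.6.** *Fix $k\ge3$. Suppose $\mathcal S_k$ has a proper agnostic learner, using arbitrary measurements, that runs in time $f(\tau)(n/\varepsilon)^{o(\log(1/\tau))}$ for a computable $f$. Then 3SAT on $N$ variables has a bounded-error quantum algorithm running in time $2^{o(N)}$.*

Both $\mathcal S_1$ and $\mathcal S_n$ have proper learners running in time $f(\tau)\,\mathrm{poly}(n/\varepsilon)$ [2]. Under the quantum exponential time hypothesis, $\mathcal S_3$ is therefore harder than either end of the hierarchy.

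Finally, the stabilizer structure is essential, even for product states.

**Theorem 1.7.** *Fix $0<\varepsilon<1/30$.*

1. *For any fixed single-qubit state $|\chi\rangle\notin\Sigma$, agnostic tomography of $(\Sigma\cup\{|\chi\rangle\})^{\otimes n}$ needs $\exp(\Omega(n^{1/3}))$ snapshots.*
2. *With non-adaptive single-qubit measurements, agnostic tomography of all pure product states has copy complexity $\exp\big(\Theta((n/\log n)^{1/3})\big)$.*

### 1.3 Main Ideas

Imagine measuring all the generators $g_a$ on $\rho$, and let $x$ be the set of violated ones. The fidelity is $G(0)$, where $G(z)=\mathbf E\,z^{|x|}$.

Take the target $|0^n\rangle$ first. A snapshot reveals each violation independently with probability $1/3$. If it reveals $J$ of them, then $(3z-2)^J$ is an unbiased estimate of $G(z)$. This estimate can be huge at $z=0$, but it has modulus $1$ on the circle $|3z-2|=1$. Analytic continuation from that circle to $0$ costs only $\mathrm{poly}(1/\varepsilon)$. This is the known solution to the classical problem of *lossy population recovery* [9, 10, 11].

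For entangled targets this reduction breaks down, because the generators need not commute *locally* in the sense of [1]. The cluster state generators $ZXZI$ and $IZXZ$ are never measured by the same snapshot. Their product $ZYYZ$ is sometimes measured, however, and this gives unbiased access to the joint statistics of the pair.

The cost of this workaround is exponential in the number of generators treated together. We therefore keep each generator with a small constant probability, so that the survivors form small clusters on disjoint qubits. We estimate each cluster separately, in a way that has *zero* variance when the cluster contains no violation. Each violation then adds variance of order $|1-z|^2$, while damping the estimate by an amount of order $\mathrm{Re}(1-z)$. On a small enough circle tangent to the unit circle at $1$, the damping pays for the variance. Neither effect depends on $n$.

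The time lower bound comes from GHZ states that are slightly too large to lie in $\mathcal S_k$. One optimal way to approximate such a state entangles it with an idle qubit, and any idle qubit will do. With $\ell$ GHZ states there are about $n^\ell$ tied optima, and a small perturbation makes the best of them encode a clique.

### 1.4 Related Work

The algorithm of [1] takes time $n^{O(\log(2/\tau))}/\varepsilon^2$. Chen, Gong, Ye, and Zhang [2] improved this to $n^2(2/\tau)^{O(\log(2/\tau))}/\varepsilon^2$, using adaptive two-copy measurements and a number of copies quasipolynomial in $1/\tau$. They also treated all stabilizer states. Later work covers general product states [3, 4] and polynomial-time improper learning of stabilizer states [5]. All of these algorithms use adaptivity or entangling measurements.

Arulandu, Diakonikolas, Kane, and Li [13] come closest to our model. They learn pure product states from non-adaptive single-qubit measurements to trace distance $O(\mathrm{opt}\sqrt{\log(1/\mathrm{opt})})+\varepsilon$, which is informative only at high fidelity. They also prove that adaptivity is needed for product *mixed* states under single-qubit projective measurements. Bounded-degree graph states can be learned non-adaptively when the input is promised to be one [14, 15].

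Direct fidelity estimation [16] needs only $O(1/\varepsilon^2)$ copies for a stabilizer target, but chooses its measurements from the target. Shadow overlaps [17] certify high fidelity without estimating it in general. Bounds for arbitrary targets [18] are exponential in $n$.

Several of our tools are borrowed. Population recovery, and the pruning of prefixes that we use in Section 3.3, come from [8]. Lemma 2.1 is an explicit form of the three-lines argument in [10, 11], and Section 4.1 adapts the hard distributions of Polyanskiy, Suresh, and Wu [10]. The exponent $1/3$ in Theorem 1.7 is that of noisy population recovery [10, 11]. Flammia and O'Donnell [12] previously applied population recovery to Pauli channels. Lemma 3.2 is stabilizer bootstrapping [2], with the postselection simulated classically.

## 2 Preliminaries

Logarithms are natural, and runtimes count arithmetic operations. Stabilizer states are described by lists of generators.

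### 2.1 Probability

We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for squared Hellinger distance. Recall that $H$ is a metric, that $H^2\le\mathrm{TV}\le\sqrt2H$, and that $H^2$ is jointly convex and subadditive over products.

Let $\Gamma_r$ be the circle with center $1-r$ and radius $r$. Its points satisfy
$$|1-z|^2=2r\,\mathrm{Re}(1-z).\tag{1}$$
The next lemma turns estimates on $\Gamma_r$ into an estimate at the origin.

**Lemma 2.1** (Based on [10, 11]). *Let $G$ be the generating function of a distribution on $\{0,\dots,m\}$, and let $0<r\le1/3$. Suppose that for every $z\in\Gamma_r$, one sample yields an unbiased estimate $\widehat G(z)$ of $G(z)$ with $\mathbf E|\widehat G(z)|^2\le V$. Then $O\big(V(2/\varepsilon)^{2/r-2}\log(2/\delta)\big)$ samples suffice to estimate $G(0)$ to within $\varepsilon$ with probability $1-\delta$.*

*Proof.* Let $h(z)=(2/\varepsilon)^{2z/(1-z)}$. By (1), $|h|=(2/\varepsilon)^{1/s-2}$ on $\Gamma_s\setminus\{1\}$. Hence $h$ is bounded on the crescent between $\Gamma_r$ and the unit circle $\Gamma_1$, and this crescent contains $0$. Cauchy's formula, with a vanishing neighborhood of $1$ removed, gives
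$$G(0)=\frac1{2\pi i}\oint_{\Gamma_1}G(z)h(z)\frac{dz}z-\frac1{2\pi i}\oint_{\Gamma_r}G(z)h(z)\frac{dz}z .$$
The first term has modulus at most $\varepsilon/2$. So for uniformly random $z\in\Gamma_r$, the variable
$$-\mathrm{Re}\Big[\widehat G(z)\,h(z)\,\frac{z-1+r}{z}\Big]$$
has mean within $\varepsilon/2$ of $G(0)$. Since $|z-1+r|=r\le1-2r\le|z|$, its second moment is at most $V(2/\varepsilon)^{2/r-4}$. A median of means estimates its mean to within $\varepsilon/2$ from the stated number of samples. ∎

### 2.2 Pauli Operators

Our Pauli operators are Hermitian and carry a sign. We write $|P|$ for the weight of $P$. We call $P$ *visible* in the basis $B$ if each of its non-identity factors agrees with $B$. This has probability $3^{-|P|}$, and in that case the snapshot includes a measurement of $P$.

If $P$ and $Q$ anticommute, then $\mathrm{tr}(\rho P)^2+\mathrm{tr}(\rho Q)^2\le1$ for every state $\rho$.

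### 2.3 Stabilizers

Measuring commuting Pauli operators on a stabilizer state gives a uniform distribution on an affine subspace. For the computational basis, this subspace is a coset of the span of the $X$-parts of the stabilizers [20]. The fidelity of two stabilizer states is therefore $0$ or a power of $1/2$.

Definition 1.2 does not limit how many generators act on one qubit, but such a limit comes for free. A *restriction* of $P$ replaces some of its factors by $I$. An *atom* of $|\phi\rangle$ is a stabilizer of weight between $1$ and $k$, no proper non-identity restriction of which is a stabilizer up to sign.

**Lemma 2.2.** *The atoms of any $|\phi\rangle\in\mathcal S_k$ generate its stabilizer group, and at most $(3k)^k$ of them act on any one qubit.*

*Proof.* If a restriction of a stabilizer is a stabilizer up to sign, then so is the complementary restriction. By induction, every stabilizer of weight at most $k$ is a product of atoms.

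For each Pauli operator $Q$ that is not a stabilizer up to sign, fix a generator $g(Q)$ of weight at most $k$ that anticommutes with it. Let $P$ be an atom acting on qubit $i$. We rebuild $P$ starting from its restriction $Q$ to qubit $i$, for which there are $3$ options. While $Q$ is a proper restriction, $g(Q)$ commutes with $P$ but not with $Q$. So $P$ has a further non-identity factor in the support of $g(Q)$. We add that factor to $Q$, for which there are at most $3k$ options. In total there are at most $\sum_{j<k}3(3k)^j\le(3k)^k$ possibilities. ∎

## 3 Algorithm and Analysis

The learner builds a list of candidates and then ranks them using Theorem 1.4. Let $\mathcal L$ be the set of signed Pauli operators of weight between $1$ and $k$. For a commuting set $J\subseteq\mathcal L$, put
$$\Pi_J=\prod_{g\in J}\frac{I+g}2,\qquad p(J)=\mathrm{tr}(\rho\Pi_J).$$

> **Algorithm 1: Agnostic tomography of $\mathcal S_k$**
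>
> **Input:** Snapshots of $\rho$, and $0<\varepsilon\le\tau\le1$.
> **Promise:** Some state in $\mathcal S_k$ has fidelity at least $\tau$ with $\rho$.
> **Output:** A state in $\mathcal S_k$ whose fidelity is within $\varepsilon$ of optimal, with probability at least $2/3$.
>
> 1. Set $t=\lceil20\log(1/\tau)\rceil$. For all commuting $J\subseteq\mathcal L$ with $|J|\le t+1$, compute an estimate $\hat p(J)$ of $p(J)$ to within $\tau/100$.
> 2. For each such $J$ with $|J|\le t$, let $A_J$ consist of the $g\in\mathcal L$ that commute with $J$ and satisfy $\hat p(J\cup\{g\})\ge0.9\,\hat p(J)$. If $A_J$ stabilizes exactly one state, add that state to the list.
> 3. On a second batch of snapshots, estimate the fidelity of each listed state to within $\varepsilon/2$, by applying Theorem 1.4 to its atoms.
> 4. Return the state with the largest estimate, or $|0^n\rangle$ if the list is empty.

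### 3.1 Correctness

We start with the estimator behind Step 3. Let $g_1,\dots,g_m$ be as in Theorem 1.4. Let $x\subseteq[m]$ be the set of generators that give $-1$ when all are measured on $\rho$. Put $G(z)=\mathbf E\,z^{|x|}$, so that $G(0)=\mathrm{tr}(\rho\Pi)$. Define
$$K=16\cdot3^k,\qquad q=\frac1{2D^2K},\qquad r=\frac q{2K+1}.$$

**Lemma 3.1.** *For every $z\in\Gamma_r$, one snapshot yields an unbiased estimate $\widehat G(z)$ of $G(z)$ with $\mathbf E|\widehat G(z)|^2\le1$. It can be computed in expected time $\mathrm{poly}(n,m)$.*

*Proof.* Write $z=1-q\eta$. Then $|\eta|\le2r/q\le1/2$, and (1) gives $2\,\mathrm{Re}\,\eta=(2K+1)|\eta|^2$. Hence
$$\lambda:=|1-\eta|^2=1-2K|\eta|^2\le1.\tag{2}$$

*What a snapshot reveals.* For $T\subseteq[m]$, let $g_T=\prod_{a\in T}g_a$ and $x_T=|x\cap T|\bmod2$. Fix the basis $B$. The joint law of the visible operators $g_T$ is the same whether we read them from the snapshot or from a measurement of all the generators. We may therefore suppose that $x$ is drawn independently of $B$, and that we are shown $x_T$ whenever $g_T$ is visible. Set
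$$\hat x_T=3^{|g_T|}\,\mathbf 1[g_T\text{ is visible}]\;x_T .$$
From now on we condition on $x$. Then $\hat x_T$ has mean $x_T$ and standard deviation at most $3^{k|T|/2}$.

*The estimator.* Form the graph on $[m]$ that joins generators sharing a qubit. Let $R$ contain each vertex independently with probability $q$. For a connected component $C$ of the subgraph induced by $R$, define
$$f_C:=(1-\eta)^{|x\cap C|}=\prod_{a\in C}\Big(1-\frac\eta2+\frac\eta2(-1)^{x_{\{a\}}}\Big)=1-2\sum_{\emptyset\ne T\subseteq C}c_Tx_T .$$
Here $c_T=(\eta/2)^{|T|}(1-\eta/2)^{|C|-|T|}$, and we used $\sum_{T\subseteq C}c_T=1$. Let $\hat f_C$ be the last expression with $\hat x_T$ in place of $x_T$, and put
$$\widehat G(z)=\prod_C\hat f_C .$$

*The mean.* Different components act on disjoint qubits, so the $\hat f_C$ are independent given $R$. Thus
$$\mathbf E\,\widehat G(z)=\mathbf E_R(1-\eta)^{|x\cap R|}=(1-q\eta)^{|x|}=z^{|x|}.$$

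*The second moment.* If $C$ is disjoint from $x$, then $\hat f_C=1$ identically. In general, (2) gives $|1-\eta/2|\le1$, so $2|c_T|\le|\eta|$ for nonempty $T$. The standard deviation of $\hat f_C$ is then at most
$$|\eta|\sum_{T\subseteq C}3^{k|T|/2}\le|\eta|\,(2\cdot3^{k/2})^{|C|}.$$
Since $|f_C|\ge2^{-|C|}$, we obtain $\mathbf E|\hat f_C|^2\le|f_C|^2(1+|\eta|^2K^{|C|})$. Therefore
$$\mathbf E|\widehat G(z)|^2\le\mathbf E_R\big[\lambda^{|x\cap R|}\,\Psi(R)\big],\qquad\Psi(R):=\prod_{C:\,C\cap x\ne\emptyset}\big(1+|\eta|^2K^{|C|}\big).$$

We absorb the factor $\lambda^{|x\cap R|}$ into the law of $R$. The right side becomes $(1-q+q\lambda)^{|x|}\,\mathbf E\,\Psi(R')$, where $R'$ again has independent entries. Each vertex lies in $R'$ with probability at most $q$, because $\lambda\le1$. By (2),
$$(1-q+q\lambda)^{|x|}\le\exp(-2qK|\eta|^2|x|).\tag{3}$$

Next, expand $\Psi(R')$ as a sum over families of components. A given family of disjoint connected sets consists of components of $R'$ with probability at most $\prod_Cq^{|C|}$. Moreover, at most $D^{2(s-1)}$ connected sets of size $s$ contain a given vertex, since each is traced by a walk around a spanning tree. Using $D^2qK=1/2$, we get
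$$\begin{aligned}\mathbf E\,\Psi(R')&\le\prod_{\substack{C\text{ connected}\\C\cap x\ne\emptyset}}\big(1+|\eta|^2(qK)^{|C|}\big)\\&\le\exp\Big(|x||\eta|^2\sum_{s\ge1}D^{2(s-1)}(qK)^s\Big)=\exp(2qK|\eta|^2|x|).\end{aligned}$$
This cancels (3), so the second moment is at most $1$ for every $x$.

*The time.* A component $C$ takes time $2^{|C|}\mathrm{poly}(n,m)$, and $\mathbf E\sum_C2^{|C|}\le m\sum_sD^{2(s-1)}(2q)^s=O(m)$. ∎

Theorem 1.4 follows from Lemmas 2.1 and 3.1, since $1/r=O(9^kD^2)$. It remains to show that the list contains the optimum.

**Lemma 3.2.** *If the estimates in Step 1 are accurate, then every $|\phi\rangle\in\mathcal S_k$ with $\langle\phi|\rho|\phi\rangle\ge\tau$ is listed.*

*Proof.* Let $A\subseteq\mathcal L$ be the set of low-weight stabilizers of $|\phi\rangle$. Starting from $J=\emptyset$, repeatedly add to $J$ some $g\in A$ with $p(J\cup\{g\})<0.95\,p(J)$. Since $\Pi_J\succeq|\phi\rangle\langle\phi|$, we always have $p(J)\ge\tau$. The process therefore stops with $|J|\le t$. We claim that $A_J=A$.

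All estimation errors are at most $0.01\,p(J)$. Every $g\in A$ has $p(J\cup\{g\})\ge0.95\,p(J)$, so it lies in $A_J$. Conversely, every $h\in A_J$ has $p(J\cup\{h\})\ge0.88\,p(J)$.

In the state $\Pi_J\rho\Pi_J/p(J)$, each $g\in A$ thus has expectation at least $0.9$, and $h$ has expectation at least $0.76$. As $0.9^2+0.76^2>1$, the operator $h$ commutes with all of $A$. Since $A$ generates the stabilizer group, either $h$ or $-h$ belongs to $A$. The positive expectation of $h$ rules out $-h$. ∎

Every listed state lies in $\mathcal S_k$. So if all estimates are accurate, Step 4 returns a state in $\mathcal S_k$ within $\varepsilon$ of optimal.

### 3.2 Copy and Time Complexity

There are $n^{O(k(t+1))}$ sets $J$. Each $p(J)$ is an average of expectations of Pauli operators of weight at most $k(t+1)$, so it has an unbiased one-snapshot estimate bounded by $3^{k(t+1)}$. By Hoeffding's inequality, $(2/\tau)^{O(k)}\log n$ snapshots make Step 1 accurate with probability $0.9$.

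In Step 3, the atoms of a candidate can be found in time $n^{O(k)}$, and Lemma 2.2 lets us take $D=k(3k)^k$. By Theorem 1.4 and a union bound over the list, $(2/\varepsilon)^{(2k)^{O(k)}}\log n$ snapshots make Step 3 accurate with probability $0.9$.

The expected time is $n^{O(k(t+1))}\mathrm{poly}(1/\varepsilon)$. Aborting at ten times this bound adds at most $0.1$ to the failure probability. This proves the first part of Theorem 1.3.

### 3.3 Stabilizer Product States

For $k=1$ we sharpen both the estimator and the search. For $y\in\Sigma^j$, let $F(y)$ be the fidelity of the first $j$ qubits of $\rho$ with $y$. Write $a^\perp$ for the letter orthogonal to $a$.

Let $J$ count the positions $i\le j$ at which a snapshot shows $y_i^\perp$. Given the set $x$ of violated generators of $y$, we have $J\sim\mathrm{Bin}(|x|,1/3)$. So $(3z-2)^J$ is unbiased for $G(z)$, and it has modulus $1$ on $\Gamma_{1/3}$. By Lemma 2.1, $O(\varepsilon^{-4}\log(2/\delta))$ snapshots give an estimate $\widehat F(y)$ that is within $\varepsilon/20$ of $F(y)$ with probability $1-\delta$. We use the same snapshots for all $y$.

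The algorithm grows strings one letter at a time, starting from the empty string. It keeps an extension $ya$ of a kept string $y$ if
$$\widehat F(yb)\ge0.12\,\tau\quad\text{for all five letters }b\ne a^\perp .$$
It returns the kept string of length $n$ with the largest estimate, or $|0^n\rangle$ if there is none.

Put $\theta=0.07\tau$. Call $y$ *viable* if $F(y_1\cdots y_{i-1}b)\ge\theta$ for every position $i$ and every $b\ne y_i^\perp$.

**Lemma 3.3.** *There are at most $(2/\tau)^{O(\log(2/\tau))}$ viable strings of each length.*

*Proof.* Give each string $y$ a *default* letter $d$ that maximizes $F(yd)$. Call $y$ a *fork* if $ya$ is viable for some $a\ne d$. At a fork we have $F(yd^\perp)\ge\theta$, so every extension of $y$ has value at most
$$F(yd)=F(y)-F(yd^\perp)\le F(y)-\theta .$$
Since $F$ never increases along a string, a viable string passes through at most $1/\theta$ forks.

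A non-default letter $a$ satisfies
$$F(ya)\le\tfrac12\big(F(ya)+F(yd)\big)\le\tfrac12\big(1+|\langle a|d\rangle|\big)F(y)\le0.86\,F(y).$$
Hence a viable string has $O(\log(1/\theta))$ non-default letters. It is determined by its length, these letters, and the ordinal numbers of the forks at which they occur. ∎

Viability depends only on $\rho$. By a union bound, $O((\log n+\log^2(2/\tau))/\varepsilon^4)$ snapshots make $\widehat F$ accurate on all one-letter extensions of viable strings, with probability $2/3$. On that event, induction shows that every kept string is viable. Storing one counter per snapshot at each kept string gives the claimed runtime.

Now let $y\in\Sigma^n$ be optimal, and let $y^{b}$ be $y$ with its $i$th letter replaced by $b\notin\{y_i,y_i^\perp\}$. Expand $y_i$ in the basis $\{b,b^\perp\}$. The triangle inequality for $v\mapsto\|\rho^{1/2}v\|$ and optimality give
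$$\sqrt{2F(y)}\le\sqrt{F(y^b)}+\sqrt{F(y^{b^\perp})}\le\sqrt{F(y^b)}+\sqrt{F(y)}.$$
Thus $F(y_1\cdots y_{i-1}b)\ge F(y^b)\ge(\sqrt2-1)^2\tau>0.17\tau$. The same lower bound holds trivially for $b=y_i$. So every prefix of $y$ is kept, and the output is within $\varepsilon$ of optimal. This completes the proof of Theorem 1.3.

## 4 Lower Bounds

### 4.1 Copy Complexity

Divide the qubits into $m$ blocks, leaving any spare qubits in $|0\rangle$. A *frame* assigns orthogonal states $|\phi_{i,0}\rangle,|\phi_{i,1}\rangle$ to each block $i$. Put $|\Phi\rangle=\bigotimes_i|\phi_{i,0}\rangle$.

Given a distribution $P$ on $\{0,\dots,m-1\}$, we define a state $\sigma_P$ as follows. Draw $w\sim P$, draw a uniform $x\in\{0,1\}^m$ of weight $w$, and prepare $\bigotimes_i|\phi_{i,x_i}\rangle$. Each nonzero $x$ has probability at most $1/m$, so
$$0\preceq\sigma_P-P(0)|\Phi\rangle\langle\Phi|\preceq I/m.\tag{4}$$
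The next lemma reduces distinguishing two such states to learning.

**Lemma 4.1.** *Let $\varepsilon\ge1/m$ and $P_+(0)-P_-(0)>20\varepsilon$. Take a random frame for which $\mathcal C$ always contains both $|\Phi\rangle$ and some $|\Phi'\rangle$ with $|\langle\Phi|\Phi'\rangle|\le1/m$. Suppose that for every allowed one-copy measurement, the laws of the pair (frame, outcome) under $\sigma_{P_+}$ and $\sigma_{P_-}$ satisfy $H^2\le\xi$. Then every non-adaptive agnostic learner for $\mathcal C$ needs $\Omega(1/\xi)$ copies.*

*Proof.* Let $\beta=(P_+(0)+P_-(0))/2$ and
$$\rho_\pm=\tfrac12\sigma_{P_\pm}+\tfrac\beta2|\Phi'\rangle\langle\Phi'|+\tfrac{1-\beta}2\,I/2^n .$$
By (4), every $|\psi\rangle$ has $\langle\psi|(\rho_++\rho_-)|\psi\rangle\le\beta+3/m\le\beta+3\varepsilon$. The two optimal fidelities sum to at least $P_+(0)/2+\beta/2>\beta+5\varepsilon$. So no output is correct for both inputs.

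For each frame, the learner's data in the two cases must therefore have $\mathrm{TV}\ge1/3$, and hence $H^2\ge1/18$. Now average over the frame and the measurement schedule. By convexity and subadditivity, $N$ copies give an average $H^2$ of at most $N\xi$. ∎

The *$p$-thinning* of $P$ is the law of $\mathrm{Bin}(w,p)$ for $w\sim P$.

**Lemma 4.2** (Based on [10]). *Fix $0<p\le1/3$ and let $\gamma=2(1-p)/p$. For every $L\ge2$, there are distributions $P_\pm$ on the nonnegative integers, with means at most $2L$, such that $P_+(0)-P_-(0)=2e^{-L}/(3L)$ and their $p$-thinnings satisfy $H^2=O(e^{-\gamma L})$.*

*Proof.* Let $\alpha=1-1/L$ and
$$f(y)=(1-y)\exp\Big(-L\,\frac{1+\alpha y}{1-\alpha y}\Big)=\sum_wf_wy^w .$$
We have $|f|\le3$ for $|y|<1/\alpha$, so Cauchy's estimate gives $|f_w|\le3\alpha^w$. Also $f(1)=0$ and $f(0)=e^{-L}$. Hence $P_\pm(w)=(\alpha^w\pm f_w/3)/L$ are distributions with the stated means and gap.

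Thinning substitutes $y=1-p+pz$ in the generating function. Write $1-\alpha y=b(1-cz)$, where $b=p+(1-p)/L$ and $c=\alpha p/b$. For $|z|<1/c$, we have $|y|<1/\alpha$ and
$$\mathrm{Re}\,\frac{1+\alpha y}{1-\alpha y}=\mathrm{Re}\,\frac2{b(1-cz)}-1\ge\frac1b-1\ge\frac\gamma2-\frac1{p^2L}.$$
So the coefficient of $z^j$ in $f(1-p+pz)$ is $O(e^{-\gamma L/2}c^j)$, while that of $1/(1-\alpha y)$ is $c^j/b$. The thinnings thus have the form $\pi_j(1\pm\theta_j)$ for a distribution $\pi$, with $|\theta_j|=O(e^{-\gamma L/2})$. Finally, $H^2\le\sup_j\theta_j^2$. ∎

*Proof of Theorem 1.5.* Use $m=\lfloor n/k\rfloor$ blocks of $k$ qubits, and let $p=2^{k-1}/3^k$, so that $2(1-p)/p=\gamma$. When the frame is independent across blocks, the pair (frame, outcome) arises by passing each bit $x_i$ through its own channel. Write $W_0,W_1$ for the two output laws of one such channel. We will choose the frame so that
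$$W_1=pU_1+(1-p)U_2,\qquad W_0=\tfrac19U_2+\tfrac89U_3\tag{5}$$
for some distributions $U_1,U_2,U_3$.

For snapshots, take the fixed frame $(|0^k\rangle\pm|1^k\rangle)/\sqrt2$. The two states give identical outcome laws unless the block is measured using only $X$ and $Y$, with an even number of $Y$s. That event has probability $p$. Taking $U_2$ to be the common law outside this event gives (5).

For $k=1$ and general POVMs, draw $|\phi_{i,0}\rangle$ uniformly from $\Sigma$. Refine the POVM to the form $2|v\rangle\langle v|\,\nu(dv)$, with $\nu$ a probability measure. Then $W_0$ and $W_1$ have densities $2u$ and $2(1-u)$, where $u=|\langle v|\phi_{i,0}\rangle|^2$. For each $v$, at most one of the six letters has $u<\sin^2(\pi/8)$, so this event has $W_1$-probability at most $1/3$. Outside it, $W_1\le6W_0$. Let $U_2$ be $W_1$ conditioned to lie outside it. Then $\frac23U_2\le W_1$ and $U_2\le9W_0$, which gives (5).

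Now take $P_\pm$ from Lemma 4.2 with $e^{-L}/L=31\varepsilon$, and cap $w$ at $m-1$. By (5), the data can be simulated from the string that records which of $U_1,U_2,U_3$ each block used. That string is exchangeable, so it can be simulated from its numbers of $1$s and $3$s. Given $w$, these are independent, with laws $\mathrm{Bin}(w,p)$ and $\mathrm{Bin}(m-w,8/9)$.

The second law is within $O(w/\sqrt m)$ of $\mathrm{Bin}(m,8/9)$ in total variation. Making this replacement and removing the cap costs $O(L/\sqrt m)$ in total, and leaves only the thinnings to distinguish. Lemma 4.1 therefore applies with
$$\xi=O(e^{-\gamma L}+L/\sqrt m)=O\big((\varepsilon\log(1/\varepsilon))^\gamma\big).\qquad∎$$

### 4.2 Time Complexity

Fix $k\ge3$. Our gadget is the GHZ state on $2k-2$ qubits. We need to know that several gadgets cannot be approximated more cheaply together than separately. This comes down to a fact about binary codes.

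**Lemma 4.3.** *Let $h_1,\dots,h_u$ be the indicator vectors of disjoint blocks of size $2k-2$. If they lie in the $\mathbb F_2$-span of $m$ vectors of weight at most $k$, then $m\ge2u$.*

*Proof.* We induct on $u$, and may assume that the $m$ vectors are linearly independent. Say that one of them *belongs to* $a$ if it occurs in the expansion of $h_a$ and of no other $h_b$.

If two vectors belong to the same $a$, discard them together with $h_a$ and apply induction. If some vector $g$ is supported inside block $a$, delete the coordinates of that block. This sends both $g$ and $h_a\ne g$ to zero, so the dimension of the span drops by at least $2$, and induction applies again.

Suppose neither case occurs. If a coordinate of block $a$ is covered by exactly one vector, then that vector belongs to $a$. At most one vector does, and it has at most $k-1$ coordinates in the block. Every other coordinate of the block is covered at least twice. Each block therefore carries total weight at least $2(2k-2)-(k-1)=3k-3\ge2k$. Summing over blocks gives $km\ge2ku$. ∎

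Take $\ell$ such blocks and any number of further qubits. Let $\mathcal H=\mathrm{span}(h_1,\dots,h_\ell)$, and let $|C\rangle$ be the uniform superposition over $\mathcal H$. It consists of $\ell$ GHZ states, with every other qubit in $|0\rangle$.

**Lemma 4.4.** *Every $|\phi\rangle\in\mathcal S_k$ has $|\langle\phi|C\rangle|^2\le2^{-\ell}$.*

*Proof.* The amplitudes of $|\phi\rangle$ have constant modulus on a coset of a space $\mathcal X$ spanned by vectors of weight at most $k$, and vanish elsewhere. With $u=\dim(\mathcal X\cap\mathcal H)$, this gives $|\langle\phi|C\rangle|^2\le2^{2u-\dim\mathcal X-\ell}$.

Choose $u$ blocks such that restricting to them is injective on $\mathcal X\cap\mathcal H$. The restriction of $\mathcal X$ to these blocks contains all $u$ of their indicator vectors. By Lemma 4.3, $\dim\mathcal X\ge2u$. ∎

*Proof of Theorem 1.6.* We reduce from finding an $\ell$-clique in a graph whose vertices are properly colored with $\ell$ colors. Ordinary $\ell$-clique reduces to this problem by taking $\ell$ copies of the vertex set. By [19], an algorithm running in time $f(\ell)\,n^{o(\ell)}$ yields a $2^{o(N)}$-time algorithm for 3SAT. The reduction is deterministic, so it applies to quantum algorithms too.

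Use one block for each color and one further qubit for each vertex. For a vertex $v$ of color $a$, let $y_v$ be the indicator vector of qubit $v$ together with the first half of block $a$. Add a vertex $o$ adjacent to all others, put $y_o=0$, and let $E$ be the resulting edge set. With $\mu=2^{-\ell-2}$, define
$$|C_{vw}\rangle=X^{y_v+y_w}|C\rangle,\qquad\rho=(1-\mu)|C\rangle\langle C|+\frac\mu{|E|}\sum_{vw\in E}|C_{vw}\rangle\langle C_{vw}| .$$
Copies of $\rho$ are easy to prepare. Run the learner with $\tau=2^{-\ell-1}$ and $\varepsilon=\mu2^{-\ell}/(2|E|)$. The promise holds because of $|0^n\rangle$.

Consider any $|\phi\rangle\in\mathcal S_k$. If $|\langle\phi|C\rangle|^2\le2^{-\ell-1}$, then $\langle\phi|\rho|\phi\rangle\le2^{-\ell-1}+\mu\le(1-\mu)2^{-\ell}$.

Otherwise, Lemma 4.4 gives $|\langle\phi|C\rangle|^2=2^{-\ell}$. Measuring the stabilizer generators of $|C\rangle$ on $|\phi\rangle$ then gives a uniform element of a linear space $V$ of dimension $\ell$. Let $E_\phi$ be the set of edges $vw$ for which the syndrome of $X^{y_v+y_w}$ lies in $V$. Then
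$$\langle\phi|\rho|\phi\rangle=(1-\mu)2^{-\ell}+2\varepsilon|E_\phi| .$$
The syndromes of the operators $X^{y_v}$ with $v\ne o$ are linearly independent, because only $X^{y_v}$ violates $Z_v$. So the edges of any forest have independent syndromes, and a spanning forest of $E_\phi$ has at most $\ell$ edges. It follows that $|E_\phi|\le\binom{\ell+1}2$, with equality only if $E_\phi$ is a complete graph on $\ell+1$ vertices.

Now suppose $v_1,\dots,v_\ell$ is a clique, where $v_a$ has color $a$. Let $|\phi\rangle$ be the uniform superposition over the span of all $h_a$ and $y_{v_a}$. Its stabilizer group is generated by:

- $X^{y_{v_a}}$ and $X^{y_{v_a}+h_a}$, which have weight $k$;
- $Z_iZ_j$, for $i,j$ in the same half of a block;
- $Z_iZ_jZ_{v_a}$, for $i,j$ in opposite halves of block $a$;
- $Z_v$, for each remaining vertex $v$.

Thus $|\phi\rangle\in\mathcal S_k$, and $E_\phi$ is the complete graph on $o,v_1,\dots,v_\ell$. Every state within $\varepsilon$ of optimal must then also have $|E_\phi|=\binom{\ell+1}2$. Computing $E_\phi$ from the learner's output by linear algebra reveals an $\ell$-clique of the original graph. Since $1/\varepsilon=2^{O(\ell)}n^2$, the total time is $f'(\ell)\,n^{o(\ell)}$ for a computable $f'$. ∎

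## 5 Discussion and Open Problems

What is the right exponent of $1/\varepsilon$ for $k\ge2$? It lies between $4(3/2)^k-2$ and $(2k)^{O(k)}$. The constants in Lemma 3.1 are far too large for experiments, so a sharp bound even for the one-dimensional cluster state would be useful.

Theorem 1.6 uses both properness and inverse-polynomial accuracy. Can $\mathcal S_k$ be learned properly from snapshots in time $f(\varepsilon)\,\mathrm{poly}(n)$?

Lemma 3.1 relies on a snapshot never reporting a violation on the target state. Some non-commuting frustration-free Hamiltonians share this feature. Does Theorem 1.4 extend to their ground spaces when there is a spectral gap?

## A Agnostic Tomography of General Product States

Here we prove Theorem 1.7. We use the frames and channels of Section 4.1, with $m=n$ single-qubit blocks. Write $1+\lambda_i=dW_1/dW_0$ for the likelihood ratio of the $i$th channel.

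### A.1 Lower Bounds

**Lemma A.1.** *Let $1\le\kappa\le\sqrt n$. There are distributions $P_\pm$ on $\{0,\dots,n-1\}$ with $P_+(0)-P_-(0)\ge2/3$ and the following property. Suppose each $\lambda_i$ splits as $\lambda_i'+\lambda_i''$, where under $W_0$ we have $\mathbf E\lambda_i'=0$, $\mathbf E\lambda_i'^2\le\kappa$, and $\mathbf E|\lambda_i''|\le1/n$. Then the two laws of (frame, outcome) satisfy $\mathrm{TV}\le\exp(-\Omega((n/\kappa)^{1/3}))$.*

*Proof.* A polynomial within $1/3$ of $\mathbf 1[w=0]$ on $\{0,\dots,M\}$ has degree at least $d=\Omega(\sqrt M)$ [7]. By linear programming duality, there are reals $\Delta_0,\dots,\Delta_M$, orthogonal to all polynomials of degree less than $d$, with $\sum_w|\Delta_w|=1$ and $\Delta_0\ge1/3$. Put $P_\pm=2\max(\pm\Delta,0)$. Choose $M=\Theta((n/\kappa)^{2/3})$ so that $4e\kappa M^2\le dn$.

Let $e_j$ be the $j$th elementary symmetric polynomial in $\lambda_1,\dots,\lambda_n$. Relative to the input $0^n$, a uniform input of weight $w$ has likelihood ratio $\sum_j\binom wj\binom nj^{-1}e_j$. Expand $e_j$ according to the set of $s$ positions that use $\lambda''$. Independence and Cauchy–Schwarz give
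$$\mathbf E|e_j|\le\sum_{s=0}^j\binom nsn^{-s}\sqrt{\binom{n-s}{j-s}\kappa^{j-s}}\le e\sqrt{\binom nj\kappa^j}.$$
The terms with $j<d$ cancel against $\Delta$, so
$$\mathrm{TV}\le\sum_{j=d}^M\binom Mj\binom nj^{-1}\mathbf E|e_j|\le e\sum_{j\ge d}\Big(\frac{e\kappa M^2}{jn}\Big)^{j/2}\le2e\cdot2^{-d}.\qquad∎$$

For part 1 of Theorem 1.7, use the fixed frame $|\chi\rangle,|\chi^\perp\rangle$ and take $|\Phi'\rangle=|0^n\rangle$. Every Pauli outcome has positive probability on $|\chi\rangle$, so $\lambda_i$ is bounded. Apply Lemma A.1 with $\lambda_i''=0$ and $\kappa=O(1)$, followed by Lemma 4.1.

For the lower bound in part 2, use independent Haar-random frames. For any rank-one POVM, $u=|\langle v|\phi_{i,0}\rangle|^2$ has density $2u$ on $[0,1]$ under $W_0$, and $\lambda_i=(1-2u)/u$. Let $\lambda_i''$ and $\lambda_i'$ be the centered versions of $\lambda_i\mathbf 1[u<\frac1{4n}]$ and $\lambda_i\mathbf 1[u\ge\frac1{4n}]$. Then $\mathbf E|\lambda_i''|\le1/n$ and $\mathbf E\lambda_i'^2\le2\log(4n)$. Lemmas A.1 and 4.1 give the bound.

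### A.2 A Matching Upper Bound

Measure every qubit in an independent Haar-random basis, obtaining states $|v_i\rangle$. Fix a target $\bigotimes_i|\phi_i\rangle$ and put $u_i=|\langle v_i|\phi_i\rangle|^2$. By rotational symmetry, the POVM that outputs $u_i$ is diagonal in the basis $|\phi_i\rangle,|\phi_i^\perp\rangle$. We may thus suppose that $x\in\{0,1\}^n$ is drawn by measuring $\rho$ in these bases. Given $x$, the $u_i$ are independent, with density $2u$ if $x_i=0$ and $2(1-u)$ if $x_i=1$.

Let $a=n^{-1/10}$ and
$$g(u)=\frac{\mathbf 1[u\ge a]/u-2(1-a)}{2\log(1/a)-4(1-a)}.$$
Direct integration gives $\mathbf E[g(u_i)\mid x]=x_i$ and $\mathbf E[g(u_i)^2\mid x_i=0]=O(1/\log n)$. Also $g^2\le n^{1/5}$ for large $n$. Hence
$$\widehat G(z)=\prod_i\big(1-(1-z)g(u_i)\big)$$
is unbiased for $\mathbf E\,z^{|x|}$.

Take $r=(\log n/n)^{1/3}$ and $z\in\Gamma_r$. By (1), a factor with $x_i=1$ has second moment at most $1+|1-z|^2(n^{1/5}-1/r)\le1$. A factor with $x_i=0$ has second moment $1+O(r^2/\log n)$. So Lemma 2.1 applies with $V=\exp(O(nr^2/\log n))$, and it estimates the fidelity from $\exp(O((n/\log n)^{1/3}))\log(2/\delta)$ copies.

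The product states have an $(\varepsilon/4)$-net in trace distance of size $(n/\varepsilon)^{O(n)}$. Estimate all fidelities in the net to within $\varepsilon/4$ and return the best state. The union bound multiplies the number of copies by $O(n\log(n/\varepsilon))$, which completes the proof of Theorem 1.7. ∎
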